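\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}

\title{A Short Derivation of the Expurgated Exponent\\ Without Expurgation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self--contained proof of Merhav's expurgated bound for fixed
composition codes over an arbitrary discrete memoryless channel with maximum
likelihood decoding. Take a code of least average error probability within a
type class. Since replacing one codeword cannot improve this code, the error
probability of each message is at most the sum of the Chernoff coefficients
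between the other codewords and an arbitrary word of the class. A single
summation over that word gives the bound. No random code is drawn, no codeword
is discarded, and neither joint types nor duality are needed. The proof shows
that every such optimal code obeys the bound for all of its messages and all
admissible parameter values at once. It also extends to general alphabets
under an input cost constraint that the input distribution meets with strict
inequality.
\end{abstract}

\section{Introduction}

At low rates, good channel codes have a larger error exponent than the one
obtained by averaging the error probability over a random codebook. The
classical way to show this is due to Gallager \cite{Gallager65},
\cite[Section 5.7]{Gallager68}: draw about twice as many codewords as needed,
estimate a fractional moment of each conditional error probability, and keep
the better half. The outcome is the {\it expurgated exponent}. For fixed
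composition codes, Csisz\'ar, K\"orner and Marton (CKM) \cite{CKM77},
\cite{CKbook} obtained a version of it from a packing lemma, and Csisz\'ar and
K\"orner \cite{CK81} gave a non--random derivation from a graph decomposition
lemma in the spirit of Lov\'asz \cite{Lovasz66}. Both derivations keep track of
the joint types of pairs of codewords.

Merhav \cite[Theorem 1]{Merhav13} stated a fixed composition bound in
parametric form, with Gallager's parameter $\rho$ and a Chernoff parameter $s$.
This theorem is our subject. Its original proof combines expurgation, moments
of type class enumerators, and a parametric formula for a distortion--rate
function. Scarlett, Peng, Merhav, Martinez and Guill\'en i F\`abregas
\cite{SPMMG14} then showed that Gallager's argument suffices, once it is run
with a suitable codeword distribution. The simplest proof known to us consists
of their Theorem 1, followed by a comparison of the uniform distribution on a
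type class with a product distribution, as carried out, e.g., in
\cite[eqs.\ (36)--(39)]{MG25}. Among later developments, Somekh--Baruch,
Scarlett and Guill\'en i F\`abregas \cite{SSG19} replaced expurgation by a
recursive random construction with dependent codewords, and Cocco, Guill\'en i
F\`abregas and Font--Segura \cite{CGF23} showed that, for most random codes,
only a small fraction of the codewords has to be removed.

The purpose of this note is to show that no code has to be constructed at all.
We take the best code in the type class, in the sense of {\it average} error
probability, and use the identity $\max\{a,b\}=a+b-\min\{a,b\}$ to turn its
optimality into a bound on the error probability of {\it each} message. This
one step takes the place of the random ensemble and of the entire expurgation
argument. The rest of the proof is one displayed computation and a passage to
the limit.

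The exponent is not new, and neither are the individual tools. The use of the
power $1/\rho$ is Gallager's. The expression that our code maximizes is the
standard formula for the probability of correct decoding; Barman and Fawzi
\cite{BF15} studied its increments under the addition of a codeword in their
analysis of greedy codes. Moving one point of an extremal configuration, and
then averaging over its new position, is a familiar device for point sets of
minimal energy \cite[Section 6]{HS05}, and Lov\'asz's lemma also rests on
moving one vertex of an extremal partition. Our contribution is to apply this
device to the probability of correct decoding itself. We are not aware of an
earlier derivation of the expurgated bound along these lines.

Section 2 fixes the notation and recalls the existing proof. Section 3 contains
the replacement argument and the statement of the theorem, whose proof is
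completed in Section 4. The last two sections are not needed for that proof:
Section 5 treats general alphabets, and Section 6 gives a physical reading of
the argument.

\section{Background}

Let $\{p(y|x),~x\in\calX,~y\in\calY\}$ be a discrete memoryless channel (DMC)
with finite alphabets, so that $p(\by|\bx)=\prod_{i=1}^np(y_i|x_i)$. Zero
transition probabilities are allowed. A code is a list
$\calC=(\bx_1,\ldots,\bx_M)$ of $M\ge 2$ words in $\calX^n$; as in random
coding, repetitions are not excluded a priori. We write $P_{e|m}$ for the error
probability of message $m$ under maximum likelihood (ML) decoding, with any
rule for breaking ties. Whatever that rule is, the average error probability
equals $1-S(\calC)/M$, where
\begin{equation}
S(\calC)=\sum_{\by}\max_{1\le m\le M}p(\by|\bx_m).
\end{equation}

For $0\le s\le 1$, the Chernoff coefficients of two letters and of two words
are\footnote{We take $0^0=1$. All the proofs are unchanged if $p^0(y|x)$ is
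read instead as the indicator of $p(y|x)>0$.}
\begin{equation}
B_s(x,x')=\sum_{y}p^{1-s}(y|x)p^s(y|x'),\qquad
B_s(\bx,\bx')=\sum_{\by}p^{1-s}(\by|\bx)p^s(\by|\bx')=\prod_{i=1}^nB_s(x_i,x_i').
\end{equation}
Clearly $B_s(x,x)=1$, and $B_s(x,x')\le 1$ because $a^{1-s}b^s\le(1-s)a+sb$.
Given an input distribution $Q=\{q(x)\}$ and $\rho\ge 1$, put
\begin{equation}
\label{E}
g_Q(x)=\sum_{x'}q(x')B_s(x,x')^{1/\rho},\qquad
E(\rho,s,Q)=-\rho\sum_{x}q(x)\ln g_Q(x),
\end{equation}
where terms with $q(x)=0$ are zero. Since $q(x)\le g_Q(x)\le 1$, the term
$q(x)\ln g_Q(x)$ tends to zero with $q(x)$, and so $E(\rho,s,Q)$ is continuous
in $Q$ on the whole simplex. The exponent of \cite[Theorem 1]{Merhav13} is
\begin{equation}
\label{calE}
\calE(R,Q)=\sup_{\rho\ge 1}\sup_{0\le s\le 1}[E(\rho,s,Q)-\rho R].
\end{equation}

For the sake of comparison only, let us recall how the proof in
\cite[Lemma 1 and Theorem 1]{SPMMG14} obtains its code. One fixes $\rho$ and
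draws $2M-1$ independent codewords. Markov's inequality shows that each
$P_{e|m}^{1/\rho}$ is at most twice its mean with probability at least $1/2$.
The expected number of such messages shows that some realization contains $M$
of them. The other codewords are deleted, which does not harm the survivors.
Only then does the estimation of the mean begin, by the union and Chernoff
bounds. As the code depends on $\rho$, a final selection of codes is needed to
reach the supremum in (\ref{calE}). The proof below retains the elementary
estimate and dispenses with all the other steps.

\section{Two Preliminary Observations}

Let $T\subseteq\calX^n$ be non--empty. Call a code {\it optimal in $T$} if it
maximizes $S$ over $T^M$, that is, if it has the least average error
probability among the codes with $M$ words from $T$. Such a code exists because
$T^M$ is finite. The first observation is that an optimal code obeys a
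union--Chernoff bound in which the transmitted codeword may be replaced by any
word of $T$ that we please.

\begin{lemma}
\label{swap}
If $(\bx_1,\ldots,\bx_M)$ is optimal in $T$, then for every message $m$, every
$\bz\in T$ and every $s\in[0,1]$,
\begin{equation}
\label{key}
P_{e|m}\le\sum_{m'\ne m}B_s(\bx_{m'},\bz).
\end{equation}
\end{lemma}

\begin{proof}
Let $h(\by)=\max_{m'\ne m}p(\by|\bx_{m'})$. With $\bz$ in place of $\bx_m$, the
value of $S$ is
\[
\sum_{\by}\max\{h(\by),p(\by|\bz)\}
=\sum_{\by}h(\by)+1-\sum_{\by}\min\{h(\by),p(\by|\bz)\}.
\]
By optimality, the last sum is smallest at $\bz=\bx_m$. Message $m$ can be
decoded wrongly only when $p(\by|\bx_m)\le h(\by)$, and therefore
\begin{equation}
\label{chain}
P_{e|m}\le\sum_{\by}\min\{h(\by),p(\by|\bx_m)\}
\le\sum_{\by}\min\{h(\by),p(\by|\bz)\}
\le\sum_{m'\ne m}B_s(\bx_{m'},\bz).
\end{equation}
The last step uses $\min\{a,b\}\le a^{1-s}b^s$ and the fact that, for each
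$\by$, $h(\by)$ equals one of the numbers $p(\by|\bx_{m'})$, $m'\ne m$.
\end{proof}

The second observation is a textbook fact \cite[Section 11.1]{CT06}, whose
proof we include for completeness. Let $Q_n=\{q_n(x)=n_x/n\}$ be a type, let
$T(Q_n)$ be the set of words in which each letter $x$ occurs $n_x$ times, and
write $q_n(\bz)=\prod_iq_n(z_i)$. Then
\begin{equation}
\label{type}
\sum_{\bz\in T(Q_n)}q_n(\bz)\ge(n+1)^{-|\calX|}.
\end{equation}
Indeed, the class with letter counts $\{k_x\}$ has probability
$n!\,n^{-n}\prod_x(n_x^{k_x}/k_x!)$, and $n_x^k/k!$ is largest at $k=n_x$. Thus
$T(Q_n)$ is the most probable of at most $(n+1)^{|\calX|}$ classes.

We can now state the coding theorem. Its second assertion contains
\cite[Theorem 1]{Merhav13}, since every distribution $Q$ is a limit of types.

\begin{theorem}
\label{main}
Consider an arbitrary DMC, a type $Q_n$ of length $n$, and $M\ge 2$. Every code
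of size $M$ that is optimal in $T(Q_n)$ satisfies
\begin{equation}
\label{finite}
\max_mP_{e|m}\le\left[(n+1)^{|\calX|}(M-1)\right]^\rho e^{-nE(\rho,s,Q_n)}
\qquad\mbox{for all }\rho\ge 1,~0\le s\le 1.
\end{equation}
Consequently, for every $R\ge 0$ and every sequence of types $Q_n\to Q$, there
are codes with $M=\lfloor e^{nR}\rfloor+1$ codewords, all of composition $Q_n$,
such that
\begin{equation}
\label{limit}
\liminf_{n\to\infty}\left[-\frac{1}{n}\ln\max_mP_{e|m}\right]\ge\calE(R,Q).
\end{equation}
\end{theorem}

\section{Derivation of the Expurgated Exponent}

\begin{proof}[Proof of Theorem \ref{main}]
Since $(\sum_ja_j)^{1/\rho}\le\sum_ja_j^{1/\rho}$ for $a_j\ge 0$ and
$\rho\ge 1$, Lemma \ref{swap} gives
\begin{equation}
\label{root}
P_{e|m}^{1/\rho}\le\sum_{m'\ne m}B_s(\bx_{m'},\bz)^{1/\rho}
\qquad\mbox{for all }\bz\in T(Q_n).
\end{equation}
Multiply by $q_n(\bz)$ and sum over $\bz\in T(Q_n)$. Using (\ref{type}) on the
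left, and extending the sum to all of $\calX^n$ on the right, we get
\begin{align}
(n+1)^{-|\calX|}P_{e|m}^{1/\rho}
&\le\sum_{m'\ne m}\sum_{\bz\in\calX^n}\prod_{i=1}^n
q_n(z_i)B_s(x_{m',i},z_i)^{1/\rho}\nonumber\\
&=\sum_{m'\ne m}\prod_{i=1}^ng_{Q_n}(x_{m',i})
=(M-1)e^{-nE(\rho,s,Q_n)/\rho},
\label{sum}
\end{align}
where the last equality holds because every codeword has type $Q_n$. This is
(\ref{finite}). For $M=\lfloor e^{nR}\rfloor+1$ we have $M-1\le e^{nR}$, so by
continuity in $Q$, the left side of (\ref{limit}) is at least
$E(\rho,s,Q)-\rho R$. The codes depend on neither $\rho$ nor $s$, so we may
take the supremum, whether it is finite or not.
\end{proof}

We add three comments on what this proof provides.

\vspace{0.2cm}
\noindent
1. The first inequality in (\ref{chain}) holds even if all ties are counted as
errors. Hence the codewords are distinct whenever the right side of
(\ref{finite}) is below one. This happens for all large $n$ if $\calE(R,Q)>0$.

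\vspace{0.2cm}
\noindent
2. The expurgation argument recalled in Section 2 leads to (\ref{finite}) with
$4(M-1)$ in place of $M-1$. One factor of two comes from the enlarged codebook
and the other from Markov's inequality. Neither arises here.

\vspace{0.2cm}
\noindent
3. For any function $a:\calX\to\mathbb{R}$, the sum $\sum_ia(z_i)$ is constant
on a type class. Hence (\ref{root}) is unaffected if the single--letter
coefficient $B_s(x,x')$ is replaced by $B_s(x,x')e^{a(x')-a(x)}$. The modified
$g_Q(x)$ still lies between $q(x)$ and a constant, so continuity is preserved.
The same codes therefore satisfy Theorem \ref{main} with this replacement in
(\ref{E}) and with an additional supremum over $a$ in (\ref{calE}). The
resulting expression is the dual form of the CKM exponent found in
\cite[Theorem 3 and the ensuing discussion]{SPMMG14}. The exponent
$\calE(R,Q)$ corresponds to the choice $a\equiv 0$.

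\section{General Alphabets and Input Constraints}

An extension to continuous alphabets is outlined in \cite[Section 5]{Merhav13},
and one is proved in \cite[Section IV]{SPMMG14} by cost--constrained random
coding under second moment conditions. The replacement argument also adapts to
this setting. The type class gives way to a set supplied by the law of large
numbers, and the optimal code, which need not exist, to a nearly optimal one.

Let $\calX$ and $\calY$ be measurable spaces, let $p(y|x)$ be a jointly
measurable density with respect to a $\sigma$--finite measure on $\calY$, and
let $Q$ be a probability measure on $\calX$. Sums over letters and words are
now integrals. We still have $0\le g_Q\le 1$, so $E(\rho,s,Q)$ is well defined
in $[0,\infty]$.

\begin{theorem}
In this setting, let $c:\calX\to\mathbb{R}$ be $Q$--integrable with
$\int c\,dQ<\Gamma$, and let $R\ge 0$. Then (\ref{limit}) holds for a sequence
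of codes with $M=\lfloor e^{nR}\rfloor+1$ codewords, each of which satisfies
$\sum_{i=1}^nc(x_i)\le n\Gamma$.
\end{theorem}

\begin{proof}
Fix $\rho$, $s$ and a real number $\theta<E(\rho,s,Q)/\rho$, and let
\[
T=\left\{\bx:~\sum_{i=1}^nc(x_i)\le n\Gamma,\quad
\prod_{i=1}^ng_Q(x_i)\le e^{-n\theta}\right\}.
\]
Apply the weak law of large numbers to $c$ and to the non--negative function
$-\ln g_Q$, truncating the latter if its mean is infinite. It gives
$Q^n(T)\ge 1/2$ for all large $n$. Since $S\le M$, some code in $T^M$ comes
within $\epsilon_n=e^{-n^2}$ of the supremum of $S$ over $T^M$. For this code,
the middle inequality of (\ref{chain}) holds up to an additive $\epsilon_n$.
Hence (\ref{root}) holds for all $\bz\in T$, with $[P_{e|m}-\epsilon_n]_+$ in
place of $P_{e|m}$. Integrating against $Q^n$, as in (\ref{sum}), gives
$\frac{1}{2}[P_{e|m}-\epsilon_n]_+^{1/\rho}\le(M-1)e^{-n\theta}$, and so
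\begin{equation}
\label{general}
\max_mP_{e|m}\le\epsilon_n+2^\rho e^{-n\rho(\theta-R)}.
\end{equation}
Now choose, for each $n$, a code of size $M$ that meets the cost constraint and
whose maximum error probability is within $\epsilon_n$ of the infimum over all
such codes. This sequence does not depend on $(\rho,s,\theta)$, and by
(\ref{general}) its exponent is at least $\rho(\theta-R)$. Taking the supremum
over $\theta$, $s$ and $\rho$ completes the proof.
\end{proof}

\section{A Ground--State Interpretation}

In \cite[Section 6]{Merhav13}, the sum of the Chernoff coefficients seen from
the transmitted codeword is viewed as the partition function of a random energy
model, in which the other codewords play the role of frozen disorder. The
present proof suggests a different analogy. Think of the codewords as $M$
repelling particles in $T$, with total energy $M-S(\calC)=\sum_mP_{e|m}$. An
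optimal code is a ground state, and $\sum_{\by}\min\{h(\by),p(\by|\bz)\}$ is
exactly the energy needed to insert particle $m$ at the site $\bz$ while the
others are held fixed. In a ground state, every particle occupies a site of
least insertion energy, and this energy bounds its own error probability. A
codeword that violated (\ref{finite}) could therefore be moved to a better
site, which is why an optimal code has none to expurgate.

This picture also marks the scope of the method. Only stability under the
motion of a single particle was used, so (\ref{finite}) holds for every code in
$T(Q_n)$ whose average error probability cannot be lowered by replacing one
codeword with another word of that class. On the other hand, the formula for
$S$ is specific to ML decoding, and we obtain no information on the behavior of
a random ensemble. For mismatched decoding and for ensemble tightness, we refer
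to \cite{SPMMG14} and \cite{SSG19}.

\end{document}
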